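\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Private sequential learning when the responses leak}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private sequential learning, a learner locates an unknown value to accuracy $\epsilon$ by comparison queries. An adversary who sees the queries, but none of the responses, must not reach accuracy $\delta$ with probability above $1/L$. We ask how much privacy survives if the adversary also sees each response through a weak channel.

Leakage imposes a ceiling that no query budget can lift. For weak channels the largest attainable $L$ is asymptotic to $1/(\kappa\log(\delta/\epsilon))$, where $\kappa$ is an explicit constant from change-point estimation. For any fixed channel, every $L\ge2$ becomes unattainable as $\epsilon\to0$. The surviving levels cost $\Theta(\epsilon^{-1/j})$ queries, and we determine the integer $j$ outside a discrete set of levels. Two changes to the model help the learner. In dimension two or more, half-space queries restore arbitrarily large privacy levels, at optimal cost $2^{\Theta(\sqrt{\log(1/\epsilon)})}$. On the line, noise in the responses lowers the optimal cost against a weak leak from polynomial to $\Theta(\log^2(1/\epsilon))$.
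\end{abstract}

\section{Introduction}

A learner who gathers information through other people exposes her questions to them. The Private Sequential Learning model of Tsitsiklis, Xu and Xu~\cite{TXX} measures the cost of keeping the result secret. The learner submits queries $q_i$ and learns whether a uniformly distributed target $X^*\in[0,1]$ satisfies $X^*\ge q_i$. She must estimate $X^*$ within $\epsilon/2$. An adversary who sees the queries must not come within $\delta/2$ with probability above $1/L$. Xu, Xu and Yang~\cite{XXY} showed that the optimal number of queries is
\begin{equation}\label{eq:old}
\log\frac1{L\delta}+Lk+O(L),\qquad\text{where }k=\log\frac\delta\epsilon.
\end{equation}
Throughout, $\log$ has base 2 and $k$ keeps this meaning.

The strategy behind \eqref{eq:old} runs $L$ copies of one search. It relies on the responses being perfectly hidden, since every copy to the left of the target is answered 1 and every copy to the right is answered 0. In this paper the adversary receives a faint signal of each response. Each additional query may now help him, so we must ask whether privacy is possible before asking what it costs.

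{\bf Our contributions.}
\begin{enumerate}
\item We find the sharp feasibility threshold for every weak channel. When the adversary intercepts a small random fraction of the responses, we also find the limiting optimal breach probability at every accuracy, and the leading term of the query complexity for large $L$.
\item For every fixed channel we show that only levels $L<2$ survive as $\epsilon\to0$. Outside a discrete set of levels we find their cost up to constants.
\item We determine the growth of the query complexity with half-space queries and with noisy responses. Both are far below polynomial.
\end{enumerate}

\emph{Methodological contribution.} Once the queries are sorted by position, the adversary faces a change-point problem. The relevant resource is the number of queries that \emph{separate} the target from its decoys. Our lower bounds show that accuracy forces such queries, and our strategies spend many other queries to avoid them.

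\subsection{Motivating examples}

The two applications in~\cite{XXY} are price experiments and Federated Learning. In both, the adversary sees the queries because he takes part, and the response is a majority vote of the participants. He cannot see all the votes, but his own are correlated with the majority, and he may occasionally overhear an outcome. We model both kinds of side information by a memoryless channel. This is an idealization, as real signals may be correlated across rounds.

\subsection{Comparison with prior work}

Replicated bisection is due to~\cite{TXX}. Xu~\cite{Xu} proved its first-order optimality using an adversary who samples a query uniformly, and also treated hyperplane queries and partial observation of the learner's actions. The paper~\cite{XXY} added an initial phase of plain bisection and a matching adversary who discards the early queries, and covered coordinate queries and noisy responses. We reuse these devices. Later work treats convex optimization~\cite{XXY2} and noisy queries about arbitrary sets~\cite{SZ}. In all these papers the responses are hidden. To our knowledge, the effect of leaking them has not been studied.

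Giving the adversary a degraded observation goes back to Wyner~\cite{Wyner}. The closest sequential model we know is evasive active hypothesis testing~\cite{CB}, which concerns error exponents for a fixed finite set of hypotheses. The link between change-point estimation and random walks is classical~\cite{Hinkley,Siegmund}, and so is the series defining our constant $\kappa$. Our one-sided scans are those of the egg-dropping puzzle~\cite{KVW}. Our noisy search uses likelihood updates as in~\cite{Horstein}, and its scaling is inspired by the square-root law of covert communication~\cite{BGT}.

\subsection{Summary of main results}

For weak leaks and large $L$, privacy is possible essentially if and only if $\kappa Lk<1$. If each response is intercepted with probability $\rho$, then $\kappa=\rho$ and \eqref{eq:old} becomes
\[
N\approx\log\frac1{L\delta}+\frac{Lk}{1-\rho Lk}.
\]
Table~\ref{tab} shows what happens when the channel is fixed and $\epsilon\to0$.

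\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l||c|c|}
\hline
& Hidden responses~\cite{XXY} & Leaked responses\\\hline
One dimension, $L\ge2$ & $\Theta(\log\frac1\epsilon)$ & impossible\\
One dimension, $a_{2j}<1/L<a_{2j+2}$ & $\Theta(\log\frac1\epsilon)$ & $\Theta(\epsilon^{-1/j})$\\
Coordinate queries, $L\ge2^d$ & $\Theta(\log\frac1\epsilon)$ & impossible\\
Half-space queries, $d\ge2$ & $\Theta(\log\frac1\epsilon)$ & $2^{\Theta(\sqrt{\log(1/\epsilon)})}$\\
Noisy responses, weak leak, $L<2$ & $\Theta(\log\frac1\epsilon)$ & $\Theta(\log^2\frac1\epsilon)$\\\hline
\end{tabular}
\caption{Optimal query complexity as $\epsilon\to0$. The constants $a_m$ are defined in Section~\ref{sec:problem}, and the precise hypotheses are in Section~\ref{sec:results}.}
\label{tab}
\end{table}

\section{New insights and algorithmic ideas}

Suppose the learner places $A$ queries just to the left of $X^*$ and $B$ just to the right. Earlier lower bounds use only that $A+B\gtrsim k$. For weak leaks this suffices. The signals confine $X^*$ to a stretch of about $1/\kappa$ consecutive queries, of which $k$ are near $X^*$. The leak therefore acts as a cap of $1/\kappa$ on the useful budget.

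For stronger leaks the balance between $A$ and $B$ matters, and the constraint is $\binom{A+B}{B}\gtrsim2^k$. The learner can keep $B$ bounded by making $A$ polynomial in $\delta/\epsilon$. Two such searches that approach each other from opposite sides end at two candidates separated by a bounded number of queries. A third candidate in the middle would have many queries on at least one side, and could be told apart from its neighbor there. This is the source of the ceiling $L=2$.

In the plane, candidates in convex position have no middle member. Each can be approached from outside by queries that all candidates answer alike, so the ceiling disappears.

Noise offers a different escape. A search in the wrong half of the interval receives occasional false responses, and by following them it can build a decoy that is as well supported by the data as the true target.

\paragraph{Organization} Sections~\ref{sec:problem} and~\ref{sec:results} give the model and the results. Sections~\ref{sec:alg} and~\ref{sec:lower} describe the strategies and the lower bound tools for noiseless responses, Section~\ref{sec:noisy} treats noisy responses, and Section~\ref{sec:conc} lists open questions. All proofs are in the appendices.

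\section{Problem formulation}\label{sec:problem}

The target $X^*$ is uniform on $[0,1]$, and the learner has an independent random seed $Y$. Each query $q_i$, the decision to stop, and the final estimate $\widehat X$ are functions of $Y$ and the earlier responses.

A \emph{channel} is a pair $W=(W_0,W_1)$ of distinct distributions on a finite alphabet. Each response $r_i$ generates a \emph{signal} $z_i\sim W_{r_i}$ using fresh randomness. The adversary knows the strategy and sees all pairs $(q_i,z_i)$. The learner does not see the signals. The \emph{breach probability} is the supremum of $\PP\{|\widetilde X-X^*|\le\delta/2\}$ over the adversary's randomized estimators $\widetilde X$. A strategy is \emph{$(\delta,L)$-private} if this is at most $1/L$. We allow any real $L>1$ and assume $2\epsilon\le\delta\le1/L$.

Write $W_s^m$ for the $m$-fold product of $W_s$, and define
\[
\omega_m=\sum_z\min\{W_0^m(z),W_1^m(z)\},\qquad
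\kappa=\exp\Big(-\sum_{m\ge1}\frac{\omega_m}m\Big),
\]
\[
a_m=\min_{\pi\in[0,1]}\sum_z\max\{\pi W_0^m(z),(1-\pi)W_1^m(z)\}.
\]
By the minimax theorem, some randomized test of $W_0^m$ against $W_1^m$ is correct with probability at least $a_m$ under each hypothesis. We have $1/2<a_1\le a_2\le\cdots$ and $a_m\to1$.

The \emph{interception channel} shows the response with probability $\rho$ and a blank otherwise. It has $\kappa=\rho$ and $a_m=1-(1-\rho)^m/2$.

\subsection{Noiseless responses}

Here $r_i=\mathbf1\{X^*\ge q_i\}$. A strategy is \emph{$\epsilon$-accurate} if the event $\mathcal E=\{|\widehat X-X^*|\le\epsilon/2\}$ has probability one. Let $N=N(\epsilon,\delta,L)$ be the least $n$ such that some $\epsilon$-accurate, $(\delta,L)$-private strategy always uses at most $n$ queries. If there is no such $n$, set $N=\infty$. Let $\beta(\epsilon,\delta)$ be the infimum of the breach probability over $\epsilon$-accurate strategies with any finite budget.

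In dimension $d$, the target is uniform on $[0,1]^d$ and errors are measured in $\|\cdot\|_\infty$. We write $N_d^{\sf coord}$ for the complexity with queries ``is $X^*_i\ge q$?'' and $N_d^{\sf half}$ for the complexity with arbitrary closed half-spaces.

\subsection{Noisy responses}

As in~\cite{XXY}, each response is now correct with probability $p\in(1/2,1)$, independently, and we require $\PP(\mathcal E)\ge1-1/M$. The signal is generated from the noisy response that the learner receives. We write $N_{\sf whp}$ for the optimal query complexity.

\section{Main results}\label{sec:results}

\subsection{Noiseless responses}

\begin{theorem}[Feasibility threshold]\label{thm:weak}
For every $\eta\in(0,1)$ there is $C$ such that the following holds for every channel whenever $L$, $k$ and $1/(L\delta)$ are at least $C$.
\begin{enumerate}[(a)]
\item If $\kappa Lk\le1-\eta$, then $N\le\log\frac1{L\delta}+CLk$.
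\item If $\kappa Lk\ge1+\eta$, then $N=\infty$.
\end{enumerate}
\end{theorem}

By \eqref{eq:old}, a leak below the threshold costs at most a constant factor. For interception we can say more.

\begin{theorem}[Random interception]\label{thm:erasure}
Let $W$ be the interception channel.
\begin{enumerate}[(a)]
\item As $\rho,\delta\to0$, uniformly in $\epsilon\le\delta/2$,
\[
\beta(\epsilon,\delta)=\min\left\{1-(1-\rho)^k,\ \tfrac12\right\}+o(1).
\]
\item If $L$, $k$ and $1/(L\delta)$ tend to infinity and $\limsup\rho Lk<1$, then
\[
N=\log\frac1{L\delta}+(1+o(1))\frac{Lk}{1-\rho Lk}.
\]
\end{enumerate}
\end{theorem}

The two terms in (a) come from very different strategies. Many balanced searches are asymptotically optimal until $(1-\rho)^k=1/2$. From then on, two one-sided searches are. The next result prices the second regime for every channel.

\begin{theorem}[Fixed channel]\label{thm:fixed}
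Fix $W$ and $L>1$. There are constants $c,C>0$ for which the following holds.
\begin{enumerate}[(a)]
\item If $1/L<a_2$, in particular if $L\ge2$, then $N=\infty$ whenever $\delta/\epsilon\ge C$.
\item If $a_{2j}<1/L<a_{2j+2}$ for an integer $j\ge1$, then whenever $1/\delta$ and $\delta/\epsilon$ are at least $C$,
\[
\log\frac1\delta+c\Big(\frac\delta\epsilon\Big)^{1/j}\le N\le\log\frac1\delta+C\Big(\frac\delta\epsilon\Big)^{1/j}.
\]
\end{enumerate}
\end{theorem}

\subsection{Multidimensional private learning}

\begin{theorem}\label{thm:dim}
Fix $d\ge2$, $W$, $L>1$ and $\delta$, and let $\epsilon\to0$.
\begin{enumerate}[(a)]
\item $N_d^{\sf coord}\ge\epsilon^{-\Omega(1)}$. If $1/L<a_2^d$, in particular if $L\ge2^d$, then eventually $N_d^{\sf coord}=\infty$.
\item If $W_0$ and $W_1$ have the same support and $\delta\le1/(7L)$, then $N_d^{\sf half}=2^{\Theta(\sqrt{\log(1/\epsilon)})}$.
\end{enumerate}
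\end{theorem}

Part (b) applies even if the adversary sees each response flipped with probability only $0.01$. It was conjectured in~\cite{XXY} that half-spaces are no better than coordinate queries when responses are hidden. We do not address that conjecture, but its analogue with leaked responses fails completely.

\subsection{Noisy responses}

\begin{theorem}\label{thm:noisy}
Fix $p\in(1/2,1)$, $M>2$ and $L\in(\frac M{M-1},2)$. There is $\theta>0$ such that for every fixed $\delta\le\theta$ and every fixed channel with $\mathrm{TV}(W_0,W_1)\le\theta$,
\[
N_{\sf whp}=\Theta\big(\log^2(1/\epsilon)\big)\qquad\text{as }\epsilon\to0.
\]
With $p=1$ and the same $M,L,\delta,W$, the learner needs $\epsilon^{-\Omega(1)}$ queries.
\end{theorem}

A learner with noiseless responses cannot obtain this saving by adding noise herself, because her noise would not affect the signals.

\section{The querying strategies with noiseless responses}\label{sec:alg}

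We ignore ties and other events of probability zero.

\subsection{Replicated bisection}

This is the strategy of~\cite{XXY}, with the number $D<1/\delta$ of copies left free. Put $K=\lceil k\rceil+2$.
\begin{enumerate}
\item Bisect until $X^*$ is confined to an interval $I$ with $D\delta<|I|\le2D\delta$.
\item Split $I$ into $D$ equal parts and query the $D-1$ dividing points.
\item Perform $K-1$ bisection steps in the part containing $X^*$. Submit each query in all $D$ parts, from left to right, at the same offset.
\end{enumerate}
The strategy is $\epsilon$-accurate and uses at most $\log\frac1{D\delta}+DK$ queries.

\subsection{The pincer}

Let $a_{2j}<1$, and let $\pi\in(0,1)$ attain the minimum defining $a_{2j}$. Let $\Delta\le1$ be a power of two and put $T=\lceil(\Delta/\epsilon)^{1/j}\rceil$.
\begin{enumerate}
\item Bisect until $X^*$ is confined to an interval $I=[x_0,x_0+\Delta)$.
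\item For $u\in[0,1]$ put $x_-(u)=x_0+\pi\Delta u$ and $x_+(u)=x_0+\Delta-(1-\pi)\Delta u$. Write $X^*=x_\sigma(U)$ with $\sigma\in\{-,+\}$. A \emph{probe} at $u$ queries $x_-(u)$ and then $x_+(u)$. If $u<U$, the responses are $(1,0)$. If $u>U$, the probe \emph{overshoots}, and the responses are $(0,0)$ for $\sigma=-$ and $(1,1)$ for $\sigma=+$.
\item Starting from $[0,1]$, repeat $j$ times: split the interval known to contain $U$ into $T$ equal parts, and probe their right endpoints in increasing order until one overshoots.
\end{enumerate}
The learner finds $\sigma$ and confines $U$ to an interval of length $T^{-j}$. So the strategy is $\epsilon$-accurate, and it uses at most $\log(1/\Delta)+2jT$ queries.

\subsection{The tangent scan}

In dimension $d\ge2$, the learner hides only the first two coordinates $(x,y)$ and finds the others by bisection. Fix integers $D\ge3$ and $j\ge1$, and put $T=\lceil\epsilon^{-1/j}\rceil$. Define the affine functions
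\[
\ell_i(x,y)=y+x^2-(x-i/D)^2,\qquad i=0,\dots,D.
\]
Let $F_0$ and $F_1$ be the maxima of $\ell_i(X^*)$ over even and odd $i$. Both lie in $[y+x^2-D^{-2},\,y+x^2]$. A \emph{probe} of $F_s$ at level $t$ asks ``is $\ell_i\ge t$?'' for every $i$ of parity $s$. It is a \emph{hit} if some response is 1. For $s=0,1$:
\begin{enumerate}
\item Probe $F_s$ at $2-D^{-2},\,2-2D^{-2},\dots$ until the first hit.
\item Repeat $j$ times: split the interval known to contain $F_s$ into $T$ equal parts, and probe their left endpoints in decreasing order until the first hit.
\end{enumerate}
This takes $O(D^3+jDT+d\log(1/\epsilon))$ queries.

\section{Lower bound proof strategies with noiseless responses}\label{sec:lower}

Partition $[0,1]$ into $\lceil1/\delta\rceil\le2/\delta$ intervals of length at most $\delta$, called \emph{cells}. An adversary who names the target's cell wins by reporting its midpoint. Let $A$ and $B$ count the queries in that cell that are $\le X^*$ and $>X^*$, respectively.

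\begin{lemma}\label{lem:count}
For every strategy and all integers $m,j\ge0$,
\[
\PP\{\mathcal E,\ A+B\le m,\ B\le j\}\le2^{1-k}\sum_{i\le j}\binom mi\le2^{1-k}\min\{2^m,(m+1)^j\}.
\]
The same holds with $A$ and $B$ exchanged. Moreover, the probability that one of the first $n_0$ queries lies in the target's cell is at most $2^{n_0}\delta$.
\end{lemma}

The adversary sorts the queries by position, breaking ties by time, and lists their signals as $Z_1,Z_2,\dots$. He pads the list with independent samples from $W_1$ on the left and from $W_0$ on the right. Let $S$ be the number of queries $\le X^*$. Given $(X^*,Y)$, the sequence $(Z_i)_{i\in\mathbb Z}$ has law $P_S$, where under $P_s$ the $Z_i$ are independent and
\[
Z_i\sim W_1\ \text{ for }i\le s,\qquad Z_i\sim W_0\ \text{ for }i>s.
\]
He computes an estimate $\widehat S$ and names the cell containing the query of rank $\widehat S$. This succeeds if
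\begin{equation}\label{eq:win}
-A<\widehat S-S\le B.
\end{equation}
He may first discard some queries, by any rule that ignores the signals. The same description then applies, provided no query in the target's cell was discarded. Whenever a rule below is undefined, he guesses arbitrarily.

Maximum likelihood alone does not give the sharp threshold, since its error distribution can drop abruptly on one side of zero. We run it on a randomly shifted coarse lattice, which flattens that distribution. Put
\[
b=\sum_z\sqrt{W_0(z)W_1(z)},\qquad h=1-b,\qquad\kappa_K=\exp\Big(-\sum_{m\ge1}\frac{\omega_{mK}}m\Big).
\]
Let $v_{K,D}$ be the optimal probability of identifying $s$ from a sample of $P_s$, when $s$ is uniform on $\{K,2K,\dots,DK\}$.

\begin{lemma}\label{lem:kappa}
For every integer $K\ge1$ we have $\big|\ln\frac{\kappa_K}{K\kappa}\big|\le9\sqrt{Kh}$. Also $h\le\kappa\le C_0h$, where $C_0=e^{13}$.
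\end{lemma}

\begin{lemma}\label{lem:cp}
Let $K\ge1$ be an integer.
\begin{enumerate}[(a)]
\item Some randomized estimator satisfies $P_s\{\widehat S=s+u\}\ge\frac1K\big(\sqrt{\kappa_K}-\sqrt{2|u|h}\big)_+^2$ for all $s,u\in\mathbb Z$.
\item For every $\xi\in(0,1)$ there is $D\le2C_0/(\xi^2\kappa_K)$ with $v_{K,D}\le e^\xi\kappa_K/(1-\xi)$.
\end{enumerate}
\end{lemma}

For a fixed channel, the adversary can locate $S$ within a constant. His only remaining doubt is on which side of one cell boundary it lies, and he settles this by a minimax test.

\begin{lemma}\label{lem:boundary}
For every integer $J\ge1$ and $\xi>0$, there are an integer $R=R(W,\xi)$ and an adversary with the following property. Given any $(X^*,Y)$ for which $A,B\ge J$ and $A+B>4R$, he names the target's cell with probability at least $a_{2J}-\xi$.
\end{lemma}

\section{The analysis with noisy responses}\label{sec:noisy}

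\subsection{Construction of the querying strategy}

Split each half of $[0,1]$ into $T=\lceil1/(2\epsilon)\rceil$ equal \emph{bins}, ordered from the outer end towards $1/2$. Put $\lambda=p/(1-p)$ and $\mu=(2p-1)\ln\lambda$. Given a small constant $\xi$, choose the integer $g$ for which $\gamma=\lambda^g/T$ lies in $(\xi^3/\lambda,\xi^3]$. For small $\epsilon$ we have $g\ge1$. Set
\[
\alpha=\frac\gamma{\ln T},\qquad t_0=\Big\lfloor\frac{1-\xi}\gamma\Big\rfloor,\qquad n_1=\Big\lceil\frac{\ln^2T}{\xi\gamma\mu}\Big\rceil.
\]

Each half has its own \emph{search}. Initially all its bins are live and have weight $1/T$. One step is as follows.
\begin{enumerate}
\item Take the shortest prefix of the live bins with total weight at least $\alpha$. If there is none, the search is \emph{exhausted}.
\item Query the inner endpoint of the last bin in the prefix. Multiply the weights in the prefix by $\lambda$ if the response points towards the outer end, and by $1/\lambda$ otherwise.
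\item Every bin whose weight has reached $\gamma$ is \emph{nominated}, in bin order. It ceases to be live and its weight is frozen.
\end{enumerate}

The learner works in rounds $t=1,\dots,t_0$. In round $t$ she advances the left search, and then the right search, until each has made at least $t$ nominations. She verifies the two $t$-th nominees by majority votes of $m_1$ queries at each of their four endpoints. If the votes place $X^*$ in a nominee, she stops and outputs its midpoint. She gives up after round $t_0$, or if a search cannot supply its nominee within $n_1$ steps in total. The constant $m_1=m_1(p,\xi)$ is chosen so that all of the at most $4\lambda/\xi^3$ votes are correct with probability at least $1-\xi$.

Every nominee has exactly the same likelihood ratio. So only the verification queries, whose number is bounded, distinguish the target from its decoy.

\subsection{Lower bound proof techniques}

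Sorting is no longer valid, because the positions of the queries depend on the noise. We use sums in time order instead. Noise forces both $A$ and $B$ to be of order at least $\log(1/\epsilon)$. The adversary can estimate these counts in all cells with error $O(\sqrt n)$, so hiding them requires $\sqrt n\gtrsim\log(1/\epsilon)$.

\section{Conclusion and future work}\label{sec:conc}

Once responses leak, a learner on the line faces a trade-off between accuracy and privacy that extra queries cannot remove. Several questions remain. We do not know whether the formula $\min\{\kappa_{\lceil k\rceil},1/2\}$, which is Theorem~\ref{thm:erasure}(a) for interception, holds for all weak channels. Theorem~\ref{thm:fixed} omits the boundary levels $1/L=a_{2j}$, and the constants in Theorems~\ref{thm:dim} and~\ref{thm:noisy} are undetermined. It would also be natural to let the learner observe the signals.

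\appendix

\section{Proofs of Theorems~\ref{thm:weak}, \ref{thm:erasure} and~\ref{thm:fixed}}

\subsection{Auxiliary lemmas}

We use the standard comparisons between total variation and the Bhattacharyya coefficient:
\begin{equation}\label{eq:bh}
\omega_m\le b^m,\qquad1-\omega_m\le\sqrt{1-b^{2m}}\le\sqrt{2mh}.
\end{equation}
We also use the \emph{Bhattacharyya bound}. If a fixed response vector differs from the true one in $m$ places, then its likelihood is at least that of the true one with probability at most $b^m$. This is Markov's inequality for the square root of the likelihood ratio.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix the seed and a cell. All targets in the cell give the same response to any query outside it. Hence the whole run is determined by the positions of the zeros in the list of responses to queries inside the cell. If $A+B\le m$ and $B\le j$, these positions form a subset of $\{1,\dots,m\}$ of size at most $j$. Each run has a single estimate, which is accurate for a set of targets of measure at most $\epsilon$. Summing over runs and over at most $2/\delta$ cells gives the first claim. For $A$, use the positions of the ones.

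Given the seed, the first $n_0$ queries have fewer than $2^{n_0}$ possible locations in total. The cells containing these locations have measure at most $2^{n_0}\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
The sequence $\omega_m$ is nonincreasing and tends to 0, so there is a positive integer random variable $\tau$ with $\PP\{\tau>m\}=\omega_m$. Put $\tau'=\lceil\tau/K\rceil$ and $\psi(t)=\sum_{1\le i<t}1/i$. Then $-\ln\kappa=\EE\psi(\tau)$ and $-\ln\kappa_K=\EE\psi(\tau')$. Therefore
\[
\ln\frac{\kappa_K}{K\kappa}=\EE\big[(\psi(\tau)-\ln\tau)-(\psi(\tau')-\ln\tau')\big]-\EE\ln\frac{K\tau'}\tau.
\]
The function $\psi(t)-\ln t$ increases to Euler's constant and is within $1/t$ of it. So the bracket lies between 0 and $1/\tau'\le\min\{1,K/\tau\}\le2\ln(1+K/\tau)$. The last logarithm lies between 0 and $\ln(1+K/\tau)$. By \eqref{eq:bh}, $\PP\{\tau\le x\}\le\sqrt{2xh}$. Hence
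\[
\Big|\ln\frac{\kappa_K}{K\kappa}\Big|\le2\,\EE\ln\Big(1+\frac K\tau\Big)=2\int_0^\infty\frac{\PP\{\tau\le K/y\}}{1+y}\,dy\le2\sqrt{2Kh}\int_0^\infty\frac{dy}{\sqrt y(1+y)}\le9\sqrt{Kh}.
\]
The bound $\omega_m\le b^m$ gives $\kappa\ge1-b=h$. Finally, for $K=\lceil1/h\rceil$ we have $Kh\le2$ and $\kappa_K\le1$, so $\kappa\le e^{9\sqrt2}/K\le C_0h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cp}]
Sparre Andersen's identity~\cite[Section XII.7]{Feller} states that for a random walk $(\Sigma_m)$ with i.i.d.\ steps and $0\le x<1$,
\[
\sum_{m\ge0}x^m\,\PP\{\Sigma_1,\dots,\Sigma_m\le0\}=\exp\Big(\sum_{m\ge1}\frac{x^m}m\PP\{\Sigma_m\le0\}\Big),
\]
and likewise with strict inequalities. Our steps take finitely many values, possibly including $-\infty$. The identity still holds, since any given coefficient is unchanged when $-\infty$ is replaced by a sufficiently negative number.

Let $\mathcal R_{t,m}$ be the event that $Z_{t+1},\dots,Z_{t+mK}$ are at least as likely under $W_0^{mK}$ as under $W_1^{mK}$. Let $\mathcal L_{t,m}$ be the event that $Z_{t-mK+1},\dots,Z_t$ are strictly more likely under $W_1^{mK}$. Then $P_t(\mathcal R_{t,m}^c)+P_t(\mathcal L_{t,m}^c)=\omega_{mK}$. Put $f_m=P_t(\bigcap_{i\le m}\mathcal R_{t,i})$ and $g_m=P_t(\bigcap_{i\le m}\mathcal L_{t,i})$. Applying the identity to the two log-likelihood-ratio walks gives
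\begin{equation}\label{eq:gf}
(1-x)^2\Big(\sum_{m\ge0}f_mx^m\Big)\Big(\sum_{m\ge0}g_mx^m\Big)=\exp\Big(-\sum_{m\ge1}\frac{x^m\omega_{mK}}m\Big)=:G(x).
\end{equation}

\emph{Proof of (a).} Let $E_t=\bigcap_m(\mathcal R_{t,m}\cap\mathcal L_{t,m})$. The two sides of $t$ are independent, so letting $x\uparrow1$ in \eqref{eq:gf} gives $P_t(E_t)=\kappa_K$. The square roots of the densities of $P_s$ and $P_{s+u}$ are at $L^2$ distance $\sqrt{2(1-b^{|u|})}\le\sqrt{2|u|h}$. By the triangle inequality on $E_{s+u}$,
\[
\sqrt{P_s(E_{s+u})}\ge\sqrt{\kappa_K}-\sqrt{2|u|h}.
\]
The events $\mathcal R_{t,m}$ and $\mathcal L_{t+mK,m}$ are complementary, so the $E_t$ within one residue class modulo $K$ are disjoint. The estimator draws a residue class uniformly and outputs the $t$ in it for which $E_t$ holds, if there is one.

\emph{Proof of (b).} The smallest maximizer of the likelihood is an optimal estimator. When $s=iK$ it is correct with probability $g_{i-1}f_{D-i}$. So $Dv_{K,D}=\sum_{i=1}^Dg_{i-1}f_{D-i}$, and \eqref{eq:gf} reads
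\[
G(x)=\sum_{D\ge1}(1-x)^2Dx^{D-1}v_{K,D}.
\]
The weights form a distribution on $D$ with mean at most $2/(1-x)$. By Markov's inequality, some $D\le2/(\xi(1-x))$ has $v_{K,D}\le G(x)/(1-\xi)$. Lemma~\ref{lem:kappa} for the channel $(W_0^K,W_1^K)$ gives $\kappa_K\le C_0(1-b^K)$, so
\[
\ln\frac{G(x)}{\kappa_K}=\sum_{m\ge1}\frac{1-x^m}m\,\omega_{mK}\le\frac{1-x}{1-b^K}\le\frac{C_0(1-x)}{\kappa_K}.
\]
Take $1-x=\xi\kappa_K/C_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boundary}]
Choose $R\ge1$ with $2b^R/h\le\xi$. The adversary discards the queries of every cell that contains at most $4R$ of them. Call 0 and the cumulative query counts of the remaining cells \emph{boundaries}. They are more than $4R$ apart. The rank $S$ lies between the two boundaries of the target's cell, at distance at least $J$ from each.

Let $\widehat S$ maximize the likelihood over the ranks from 0 to the last boundary. By the Bhattacharyya bound, $|\widehat S-S|<R$ except with probability $2\sum_{u\ge R}b^u\le\xi$. If no boundary is within $R$ of $\widehat S$, the adversary names the cell of rank $\widehat S$. If a boundary $t$ is within $R$, he applies the minimax test to $Z_{t-J+1},\dots,Z_{t+J}$. He names the cell to the right of $t$ if the test selects $W_1$, and the cell to the left otherwise.

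Suppose $|\widehat S-S|<R$. In the first case he is correct. In the second case $t$ is the unique boundary within $2R$ of $S$. This boundary belongs to the target's cell and is determined by $(X^*,Y)$. Since $|S-t|\ge J$, the $2J$ signals around it have law $W_1^{2J}$ if $S>t$ and $W_0^{2J}$ if $S<t$. So the test at this fixed boundary errs with probability at most $1-a_{2J}$. A union bound finishes the proof.
\end{proof}

\subsection{Breach probabilities of the two strategies}

\emph{Replicated bisection.} Reveal to the adversary the interval $I$ and the offset of $X^*$ within its part. These determine all the queries and leave $D$ equally likely candidates, more than $\delta$ apart. Between consecutive candidates lie exactly $K$ queries: one dividing point, and one query from each bisection step. Hence
\begin{equation}\label{eq:rep}
\text{breach probability}\le v_{K,D},\qquad K=\lceil k\rceil+2.
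\end{equation}
Note that $v_{K,D}\ge1/D$, so $v_{K,D}\le1/L$ implies $D\ge L$.

\emph{The pincer.} The variables $I,U,\sigma$ are independent, $U$ is uniform, and $\PP\{\sigma=-\}=\pi$. Reveal $(I,U)$. This determines all the queries, and all the responses except those of the $j$ overshoots. These $2j$ responses are all 0 if $\sigma=-$ and all 1 if $\sigma=+$. So $\sigma$ can be guessed with probability at most $a_{2j}$. The two candidates are $\Delta(1-U)$ apart, which exceeds $\delta$ except with probability at most $\delta/\Delta$. Hence
\begin{equation}\label{eq:pincer}
\text{breach probability}\le a_{2j}+\delta/\Delta.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:weak}}

Here $o(1)$ refers to $C\to\infty$ with $\eta$ fixed, uniformly in the channel.

{\bf Upper bound:} Strengthen the channel by also revealing each response with probability $t$. This multiplies $\omega_m$ by $(1-t)^m$, so $\kappa$ increases continuously to 1 as $t\to1$. We may therefore assume $\kappa Lk=1-\eta$.

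For $K=\lceil k\rceil+2$ we have $Kh\le K\kappa=o(1)$. Lemma~\ref{lem:kappa} gives $\kappa_K=(1+o(1))(1-\eta)/L$. Choose $\xi$ with $e^\xi/(1-\xi)\le1+\eta$. Lemma~\ref{lem:cp}(b) gives $D=O_\eta(L)$ with $v_{K,D}\le(1+o(1))(1-\eta^2)/L\le1/L$. For large $C$ we have $D\delta<1$. By \eqref{eq:rep}, replicated bisection is private, and it uses at most $\log\frac1{L\delta}+O_\eta(Lk)$ queries.

{\bf Lower bound:} The adversary may keep each signal with probability $t$ and erase it otherwise. The resulting $\omega_m$ is a polynomial in $t$, is at most $(1-th)^m$, and tends to 1 as $t\to0$. So $\kappa$ is continuous in $t\in(0,1]$ and tends to 0 with $t$. We may therefore assume $\kappa Lk=1+\eta$.

Put $m=\lfloor k-\sqrt k\rfloor$ and $K=\lceil k\sqrt L\rceil$. Since $Kh\le K\kappa=o(1)$, Lemma~\ref{lem:kappa} gives $\kappa_K=(1+o(1))K\kappa$. Also $mh\le k\kappa=o(\kappa_K)$. By Lemma~\ref{lem:cp}(a),
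\[
P_s\{\widehat S=s+u\}\ge(1-o(1))\kappa\qquad\text{for all }|u|\le m.
\]
By Lemma~\ref{lem:count}, $A+B\ge m$ with probability $1-o(1)$. In that case at least $m$ integers $u$ with $|u|\le m$ satisfy $-A<u\le B$. By \eqref{eq:win}, the breach probability is at least $(1-o(1))m\kappa>1/L$, whatever the number of queries. \qed

\subsection{Proof of Theorem~\ref{thm:erasure}}

{\bf Upper bounds:} The intercepted responses cut the $D$ candidates of replicated bisection into runs, and the adversary learns exactly which run holds the target. So $Dv_{K,D}$ is the expected number of runs, and
\[
v_{K,D}\le\frac1D+1-(1-\rho)^K\le\frac1D+\rho K.
\]
For (a), take $D=\lceil1/\delta\rceil-1$ to get $\beta\le1-(1-\rho)^k+o(1)$. The pincer with $j=1$ and $\Delta=1$ gives $\beta\le\frac12+\rho+\delta$ by \eqref{eq:pincer}. For (b), take $D=\lceil L/(1-\rho LK)\rceil$.

{\bf Lower bound in (a):} We first show that
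\begin{equation}\label{eq:ineq}
y^x+y^{1/x}\le\max\{1,2y\}\qquad\text{for }x>0,\ 0\le y\le1.
\end{equation}
The derivative of $\ln u\ln(1-u)$ has the sign of $(1-u)\ln(1-u)-u\ln u$. This expression is concave on $[0,1/2]$ and vanishes at both ends, so it is nonnegative there. By symmetry, $\log u\log(1-u)\le1$ on $(0,1)$. Setting $u=2^{-x}$ gives \eqref{eq:ineq} for $y=1/2$, and hence for $y\le1/2$. For $y=2^{-s}$ with $0\le s\le1$, concavity of $t\mapsto t^s$ gives $(y^x+y^{1/x})/2\le((2^{-x}+2^{-1/x})/2)^s\le y$. This proves \eqref{eq:ineq}.

If $k\le\rho^{-1/2}$, the claimed value of $\beta$ is $o(1)$ and there is nothing to prove. So assume $k\to\infty$, and put $k'=k-5\log k$. For integers $l\ge j\ge1$, let $x=\sqrt{l/j}\ge1$. Then
\[
2^{-2\sqrt{lj}}\sum_{i\le j}\binom{l+j}i\le\sum_{i\le j}\binom{l+j}i2^{-xi}\,2^{-(l+j-i)/x}\le(2^{-x}+2^{-1/x})^{l+j}\le1.
\]
By Lemma~\ref{lem:count}, each positive value of $(A,B)$ with $2\sqrt{AB}<k'$ has probability at most $2^{1-k+k'}=2k^{-5}$. There are at most $k^4$ such values, and $\PP\{AB=0\}\le2^{2-k}$. Hence $2\sqrt{AB}\ge k'$ with probability $1-o(1)$.

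In the padded sequence, let $s_-$ be the rank of the last intercepted 1 and $s_+$ the rank of the first intercepted 0. The adversary takes $\widehat S=\lfloor(s_-+s_+)/2\rfloor$. Given $(X^*,Y)$, the variables $G_-=S-s_-$ and $G_+=s_+-S-1$ are independent and geometric on $\{0,1,\dots\}$. For integers $t\ge0$ they satisfy $\PP\{G_+-G_-\ge t\}=(1-\rho)^t/(2-\rho)$. Condition \eqref{eq:win} fails only if $G_--G_+\ge2A$ or $G_+-G_-\ge2B$. When $2\sqrt{AB}\ge k'$, the failure probability is therefore at most
\[
\frac{(1-\rho)^{2A}+(1-\rho)^{2B}}{2-\rho}\le\frac{\max\{1,2(1-\rho)^{k'}\}}{2-\rho},
\]
by \eqref{eq:ineq} with $y=(1-\rho)^{2\sqrt{AB}}$ and $x=\sqrt{A/B}$. Finally,
\[
(1-\rho)^{k'}-(1-\rho)^k\le(k-k')\rho(1-\rho)^{k'}\le(k-k')/k'=o(1).
\]

{\bf Lower bound in (b):} Consider a strategy with budget $n$. Put $m=\lfloor k-\sqrt k\rfloor$, and discard the first $n_0=\lfloor\log\frac1{L\delta}\rfloor$ queries, as in~\cite{XXY}. By Lemma~\ref{lem:count}, with probability $1-o(1)$ none of them is in the target's cell and $A+B\ge m$. Condition on such a pair $(X^*,Y)$. There is then a set $\mathcal G\subset(S-m,S+m]$ of $m$ consecutive ranks satisfying \eqref{eq:win}.

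The adversary draws $V$ uniformly from the ranks of the $n'\le n-n_0$ retained queries. He takes $\widehat S$ to be the point of $[s_-+m,s_+-m]$ nearest to $V$. He obtains $\widehat S\in\mathcal G$ in each of the following cases.
\begin{itemize}
\item $V\in\mathcal G$, and no rank in $(S-2m,S+2m]$ is intercepted.
\item $V$ is to the left of $\mathcal G$, and exactly one rank in $(S-2m,S+2m]$ is intercepted, lying in $\mathcal G-m$.
\item $V$ is to the right of $\mathcal G$, and exactly one rank in $(S-2m,S+2m]$ is intercepted, lying in $\mathcal G+m$.
\end{itemize}
Since $m\rho\to0$, these cases have total probability at least
\[
(1-\rho)^{4m}\Big(\frac m{n'}+\Big(1-\frac m{n'}\Big)m\rho\Big)\ge(1-o(1))\,k\Big(\frac1{n-n_0}+\rho\Big).
\]
Privacy now gives $Lk/(n-n_0)\le1-\rho Lk+o(1)$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

{\bf Upper bound:} Run the pincer with $\Delta$ the smallest power of two that is at least $\delta/(1/L-a_{2j})$, and apply \eqref{eq:pincer}.

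{\bf Lower bounds:} Put $J=1$ in case (a) and $J=j+1$ in case (b). Let $\xi=(a_{2J}-1/L)/5>0$, and take $R$ from Lemma~\ref{lem:boundary}. For a private strategy, the hypothesis of that lemma must fail with probability at least $4\xi$. By Lemma~\ref{lem:count}, $\PP\{A+B\le4R\}\le2^{1-k+4R}\le\xi$ for large $k$. Hence
\[
\PP\{\min(A,B)<J\}\ge3\xi.
\]
In case (a), Lemma~\ref{lem:count} bounds the left side by $2^{2-k}$ for any budget, which is a contradiction for large $k$.

In case (b), let $n$ be the budget and put $n_0=\lfloor\log(\xi/\delta)\rfloor$. Except with probability $\xi$, none of the first $n_0$ queries is in the target's cell, so that $A+B\le(n-n_0)_+$. Lemma~\ref{lem:count} gives $2\xi\le2^{2-k}((n-n_0)_++1)^j$. For large $k$, this yields $n\ge\log(1/\delta)+c\,2^{k/j}$. \qed

\section{Proof of Theorem~\ref{thm:dim} (multidimensional results)}

\subsection{Coordinate queries}

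Choose $J$ and $\xi\in(0,1/2)$ with $(a_{2J}-\xi)^d>1/L$, taking $J=1$ if $a_2^d>1/L$. The adversary applies Lemma~\ref{lem:boundary} to each coordinate separately. Given $(X^*,Y)$, his $d$ guesses are independent. So for a private strategy, the hypothesis of that lemma fails in some coordinate with probability bounded away from zero.

Lemma~\ref{lem:count} applies to each coordinate, with the other coordinates treated as part of the seed. For budget $n$, it bounds this failure probability by $O((n+1)^{J-1}\epsilon)$. If $J=1$, this is a contradiction for small $\epsilon$. Otherwise $n=\Omega(\epsilon^{-1/(J-1)})$.

\subsection{Half-space queries}

{\bf Upper bound:} Let $\Gamma$ be the maximum of $W_1(z)/W_0(z)$ over the common support. Run the tangent scan with
\[
j=\big\lceil\sqrt{\log(1/\epsilon)}\,\big\rceil,\qquad D=\big\lceil500\,\Gamma^{4j+4}/\delta^2\big\rceil.
\]
It uses $2^{O(\sqrt{\log(1/\epsilon)})}$ queries.

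\emph{Accuracy.} The final hits give an even $i$ and an odd $i'$ such that $\ell_i(X^*)$ and $\ell_{i'}(X^*)$ lie in known intervals of length $\zeta=D^{-2}T^{-j}\le\epsilon/D^2$. The difference $\ell_i-\ell_{i'}$ depends only on $x$, with slope at least $2/D$ in absolute value. So $x$ is confined to an interval of length $D\zeta$, and then $y$ to one of length $\zeta+2D\zeta\le\epsilon$.

\emph{Privacy.} Reveal the other coordinates and $F=(F_0,F_1)$. These determine all the queries. For $c=0,\dots,D-1$, call $\{c/D<x<(c+1)/D\}$ \emph{column $c$}. On this column $F$ is $(\ell_c,\ell_{c+1})$ up to order, an affine map with Jacobian $2/D$ in absolute value. So each column contains at most one candidate consistent with $F$, and the pair (column, $F$) has density $D/2$ on its support. Since $-D^{-2}\le F_0\le2$ and $|F_0-F_1|\le D^{-2}$, the range of $F$ has area at most $6/D^2$.

Fix $F$. Let $\EE_0$ denote expectation when all signals of the scan are drawn from $W_0$. Let $\Lambda_c$ be the likelihood ratio of the candidate in column $c$ against this law, with $\Lambda_c=0$ if there is no such candidate. It is the product of $W_1(z)/W_0(z)$ over the queries that the candidate answers with 1.

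Every hit is at a level $t>F_s-D^{-2}$. So a response 1 to ``is $\ell_i\ge t$?'' requires $(x-i/D)^2<2D^{-2}$, and hence $i\in\{c-1,c,c+1,c+2\}$. There are $j+1$ hits of each parity, so $\Lambda_c$ has at most $4j+4$ factors. Consequently $\EE_0\Lambda_c\le1$ and $\Lambda_c\le\Gamma^{4j+4}$. Moreover, $\Lambda_c$ and $\Lambda_{c'}$ are independent when $|c-c'|\ge4$.

Divide the columns into consecutive groups of $\lceil\delta D\rceil$, the last possibly smaller. Let $H_l$ be the sum of $\Lambda_c$ over group $l$. Then
\[
\EE_0\max_lH_l\le\lceil\delta D\rceil+\Big(\sum_l\Var_0H_l\Big)^{1/2}\le\delta D+1+\sqrt{7D\Gamma^{4j+4}}.
\]
An interval of $x$-values of length $\delta$ meets at most two groups. Integrating over $F$, the breach probability is at most
\[
\frac6{D^2}\cdot\frac D2\cdot2\Big(\delta D+1+\sqrt{7D\Gamma^{4j+4}}\Big)\le6\delta+22\sqrt{\Gamma^{4j+4}/D}\le7\delta\le\frac1L.
\]

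{\bf Lower bound:} Consider an $\epsilon$-accurate strategy with budget $n$. Put $\xi=(1-1/L)/2$ and $R=2dn/\xi$.

Given the seed and the past responses, $X^*$ is uniform on a convex set $\mathcal C$ of positive volume. Let the next query be ``is $\ell\ge0$?'', and let $w$ be the length of the interval $\ell(\mathcal C)$. The density of $\ell(X^*)$ is at most $d/w$. Indeed, the closure of $\mathcal C$ contains the cones joining any section $\{\ell=t\}$ to a minimizer and to a maximizer of $\ell$. So $|\ell(X^*)|\le w/R$ has conditional probability at most $2d/R$. Except with probability $\xi$, every query therefore satisfies $|\ell(X^*)|>w/R$.

Assume this, and let $x'$ be any point of the cube with $\|x'-X^*\|_\infty>\delta/2$. Follow the part of the segment $[X^*,x']$ that lies in $\mathcal C$. It shrinks only at queries that separate $x'$ from $X^*$. At each of them it keeps a fraction at least $|\ell(X^*)|/w>1/R$ of its length. By accuracy and convexity, the final $\mathcal C$ has $\|\cdot\|_\infty$-diameter at most $\epsilon$. Hence at least $m=\ln(\delta/(2\epsilon))/\ln R$ queries separate $x'$ from $X^*$.

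At most $n$ half-spaces in $\mathbb R^d$ produce at most $\sum_{i\le d}\binom ni\le(n+1)^d$ response patterns. The adversary outputs a point of the cube whose pattern has maximum likelihood. By the Bhattacharyya bound, he fails with probability at most $\xi+(n+1)^db^m$. Privacy requires this to be at least $2\xi$, so
\[
\ln\frac{(n+1)^d}\xi\cdot\ln\frac{2dn}\xi\ge\ln\frac1b\cdot\ln\frac\delta{2\epsilon}.
\]
Thus $\log n=\Omega(\sqrt{\log(1/\epsilon)})$. \qed

\section{Proof of Theorem~\ref{thm:noisy} (noisy responses)}

\subsection{Proof of the upper bound}

The strategy of Section~\ref{sec:noisy} uses at most $2n_1+4m_1t_0$ queries, which is $O(\log^2(1/\epsilon))$ for fixed $p$ and $\xi$. In the rest of this subsection, implied constants depend only on $p$.

{\bf Step 1: a search in the wrong half.} Let $Q$ be the law of one search, run to exhaustion, when the target is in the other half. The multipliers are then independent copies of a variable $\Xi$ that equals $\lambda$ with probability $1-p$ and $1/\lambda$ with probability $p$. We have $\EE\Xi=1$ and $\EE[\Xi\ln\Xi]=\mu$. Put $\nu=\Var\Xi$. Each weight $w_i$ is a martingale with values in $(0,\gamma]$.

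Let $\tau$ be the number of steps. The sum $\sum_iw_i\ln w_i$ over all bins starts at $-\ln T$, is never positive, and has drift at least $\alpha\mu$ per step. Hence $\EE\tau\le\ln T/(\alpha\mu)$, and $Q\{\tau>n_1\}\le\xi$.

Let $\Sigma$ be the final total weight, including the nominees. Then $\EE\Sigma=1$. At step $s$ the prefix has weight at most $\alpha+u_s$, where $u_s$ is the weight of its last bin. By orthogonality of martingale increments,
\[
\nu\,\EE\sum_{s\le\tau}u_s^2\le\sum_i\Var w_i(\tau)\le\gamma\sum_i\EE w_i(\tau)=\gamma,
\]
and therefore
\[
\Var\Sigma\le\nu\,\EE\sum_{s\le\tau}(\alpha+u_s)^2\le2\nu\alpha^2\,\EE\tau+2\gamma=O(\gamma).
\]
If there are fewer than $t_0$ nominees, then $\Sigma<\gamma(t_0-1)+\alpha\le1-\xi$. By Chebyshev's inequality this has probability $O(\gamma/\xi^2)=O(\xi)$. Thus
\begin{equation}\label{eq:nom}
Q\{\text{at least }t_0\text{ nominations within }n_1\text{ steps}\}=1-O(\xi).
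\end{equation}

{\bf Step 2: an exact symmetry.} Consider the \emph{ideal} strategy, which is told the correct outcome of every vote. It can be coupled to agree with the real one except with probability $\xi$. A \emph{record} consists of a round $t\le t_0$ and response lists $\mathbf r_-,\mathbf r_+$ for the two searches. Each list has length at most $n_1$ and ends at the step that produces the $t$-th nomination.

Up to and including the step at which bin $i$ is nominated, $Tw_i$ is the likelihood ratio of its search's responses for a target in that bin against $Q$. At nomination this ratio equals $T\gamma$. So the probability that the ideal strategy stops with a given record, and with the target in the left nominee, is
\begin{equation}\label{eq:sym}
\frac1{2T}\cdot T\gamma\,Q(\mathbf r_-)\cdot Q(\mathbf r_+)=\frac\gamma2\,Q(\mathbf r_-)Q(\mathbf r_+).
\end{equation}
The same formula holds for the right nominee.

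{\bf Step 3: accuracy.} Sum \eqref{eq:sym} over both sides and all records. By \eqref{eq:nom}, the ideal strategy finds the target's bin with probability at least $\gamma t_0(1-O(\xi))^2=1-O(\xi)$. So does the real one.

{\bf Step 4: privacy.} Replace the signals of the verification queries by independent samples from $W_0$. This changes the joint law by at most $4m_1t_0\theta$ in total variation. When the ideal strategy succeeds, the adversary's modified view is generated from the record alone. By \eqref{eq:sym}, the two halves are equally likely to contain the target given the record.

Unless $|X^*-1/2|\le\delta/2$, an estimate within $\delta/2$ of $X^*$ identifies the correct half. So the breach probability is at most
\[
\tfrac12+O(\xi)+4m_1t_0\theta+\delta.
\]
Since $L<2$ and $t_0\le\lambda/\xi^3$, we can choose $\xi$ and then $\theta$, independently of $\epsilon$, so that this is at most $1/L$ and the learner's error probability is at most $1/M$.

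\subsection{Proof of the lower bounds}

Define the cells and the counts $A,B$ as in Section~\ref{sec:lower}, and put $m=\ln(1/\epsilon)/(2\ln\lambda)$. Fix the seed and a cell. Let $P^x$ be the law of the responses when the target is a point $x$ of this cell. Let $P^\circ$ be their law when the correct answer to every query in the cell is changed to 1. This law does not depend on $x$. Only $B$ correct answers are changed, so $P^x(\mathbf r)\le\lambda^BP^\circ(\mathbf r)$ for every response list $\mathbf r$. Each list is accurate for a set of targets of measure at most $\epsilon$. Integrating over $x$, and summing over lists and cells, gives
\[
\PP\{\mathcal E,\ B\le m\}\le2\lambda^m\epsilon/\delta=o(1).
\]
The same holds for $A$. Hence $A,B>m$ with probability at least $1-1/M-o(1)$.

Given the past, a query with correct answer $s$ has signal law $pW_s+(1-p)W_{1-s}$. These two laws differ, so some function $f$ of the signal has mean $s$ under each. Let $\nu'$ bound its two variances. The variables $f(z_i)-\mathbf1\{X^*\ge q_i\}$ are martingale differences for the filtration generated by $X^*$, $Y$, the responses and the signals. Let $H_I$ be their sum over the queries in cell $I$. For budget $n$ we have $\sum_I\EE H_I^2\le\nu'n$. So $|H_I|<m/2$ for all cells, except with probability $4\nu'n/m^2$.

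On these two events, the target's cell is the only cell $I$ in which both $\sum_{q_i\in I}f(z_i)$ and $\sum_{q_i\in I}(1-f(z_i))$ exceed $m/2$. The adversary names it. Therefore
\[
\frac1L\ge1-\frac1M-o(1)-\frac{4\nu'n}{m^2}.
\]
Since $1/L<1-1/M$, we obtain $n=\Omega(\log^2(1/\epsilon))$.

Finally let $p=1$. Choose $J\ge2$ and $\xi>0$ with $(a_{2J}-\xi)(1-1/M)>1/L$. By Lemmas~\ref{lem:count} and~\ref{lem:boundary}, the breach probability is at least
\[
(a_{2J}-\xi)\big(1-1/M-O((n+1)^{J-1}\epsilon)\big).
\]
Hence $n=\Omega(\epsilon^{-1/(J-1)})$. \qed

\begin{thebibliography}{99}
\bibitem{BGT} B.~A. Bash, D.~Goeckel and D.~Towsley. Limits of reliable communication with low probability of detection on AWGN channels. \emph{IEEE J. Sel. Areas Commun.}, 31, 2013.
\bibitem{CB} M.-C. Chang and M.~R. Bloch. Evasive active hypothesis testing. \emph{IEEE J. Sel. Areas Inf. Theory}, 2, 2021.
\bibitem{Feller} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
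\bibitem{Hinkley} D.~V. Hinkley. Inference about the change-point in a sequence of random variables. \emph{Biometrika}, 57, 1970.
\bibitem{Horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inf. Theory}, 9, 1963.
\bibitem{KVW} J.~D.~E. Konhauser, D.~Velleman and S.~Wagon. \emph{Which Way Did the Bicycle Go?} Mathematical Association of America, 1996.
\bibitem{Siegmund} D.~Siegmund. Confidence sets in change-point problems. \emph{Int. Stat. Rev.}, 56, 1988.
\bibitem{SZ} C.~Sun and L.~Zhou. Privacy-resolution tradeoff for adaptive noisy twenty questions estimation. arXiv:2601.16825, 2026.
\bibitem{TXX} J.~N. Tsitsiklis, K.~Xu and Z.~Xu. Private sequential learning. In \emph{COLT}, 2018. arXiv:1805.02136.
\bibitem{Wyner} A.~D. Wyner. The wire-tap channel. \emph{Bell Syst. Tech. J.}, 54, 1975.
\bibitem{XXY} J.~Xu, K.~Xu and D.~Yang. Optimal query complexity for private sequential learning against eavesdropping. In \emph{AISTATS}, 2021. arXiv:1909.09836.
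\bibitem{XXY2} J.~Xu, K.~Xu and D.~Yang. Learner-private convex optimization. arXiv:2102.11976, 2021.
\bibitem{Xu} K.~Xu. Query complexity of Bayesian private learning. In \emph{NeurIPS}, 2018. Extended version: arXiv:1911.06903.
\end{thebibliography}

\end{document}
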